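\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tvec}[1]{\mathbf{t}_{#1}}
\newcommand{\cvec}[1]{\mathbf{c}_{#1}}
\newcommand{\vocab}{\mathcal{W}}
\newcommand{\LB}{\mathcal{L}_{\mathrm{B}}}
\newcommand{\LI}{\mathcal{L}_{\mathrm{I}}}
\newcommand{\GB}{G_{\mathrm{B}}}
\newcommand{\GI}{G_{\mathrm{I}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Convergence Theorem for\\ Incremental Skip-gram with Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Kaji and Kobayashi on the incremental skip-gram model with negative sampling (SGNS): an optimal solution of the incremental objective is asymptotically optimal for the batch objective. The existing proof estimates moments of the difference between the two objectives. We examine their ratio instead, which reduces the theorem to the law of large numbers and the fact that averaging preserves limits. For a finite vocabulary and i.i.d.\ or strictly stationary text, the proof gives almost sure convergence. It treats all smoothing parameters $0<\alpha\le1$ at once, extends to mini-batches, and assumes no bound on the embeddings.
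\end{abstract}

\section{Introduction}

The skip-gram model with negative sampling (SGNS) \citep{Mikolov13} draws its negative samples according to word counts taken over the whole corpus. \citet{Kaji17} replaced these by running counts, so that the model can be trained on a stream. Their main result (their Theorem~5) justifies the replacement. For a finite vocabulary and words drawn from a fixed distribution, the excess batch loss of an optimal incremental solution tends to zero in probability.

However, the existing proof takes several pages. It computes the mean of the difference between the two objectives, bounds its second moment through mixed third moments of word counts, transfers these estimates to the optimal solutions, and applies Chebyshev's inequality. It also leaves two points open. The moment estimates hold for a fixed parameter, but are applied to optimal solutions that depend on the data. In addition, smoothed noise distributions are treated by a Taylor approximation whose error is not bounded.

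This paper proves the theorem without computing any moments. Both objectives are weighted sums of the same nonnegative losses, and the ratio of corresponding weights is an average that tends to one. The objectives therefore agree up to a factor $1+o(1)$ at all parameters simultaneously, and the theorem follows because the optimal loss is at most the loss of the zero embeddings. Comparing nonnegative losses by relative error is a known technique, whose sources are given in Section~\ref{sec:related}. Our contribution is to show that it replaces the whole moment analysis.

The complete proof is in Sections~\ref{subsec:ratio}--\ref{subsec:main}. For i.i.d.\ words, its only probabilistic tool is the strong law of large numbers. It settles both points above, strengthens the conclusion to almost sure convergence, and, through the ergodic theorem, also covers strictly stationary text.

\section{SGNS Overview}

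We first fix the notation. Let $w_1,w_2,\dots$ be a stream of words from a finite vocabulary $\vocab$, and let $f_i(w)$ count the occurrences of $w$ among $w_1,\dots,w_i$. For a smoothing parameter $0<\alpha\le1$, the \textit{noise distribution} after $i$ words is
\[
q_i(v)=\frac{f_i(v)^\alpha}{\sum_{u\in\vocab}f_i(u)^\alpha}.
\]

The parameter $\theta$ consists of two unconstrained vectors $\tvec{w},\cvec{w}\in\mathbb{R}^d$ for each word $w$. The losses of a pair $(w,v)$ as a positive and as a negative example are
\[
\ell^{+}_{w,v}=\log\bigl(1+e^{-\tvec{w}\cdot\cvec{v}}\bigr),\qquad
\ell^{-}_{w,v}=\log\bigl(1+e^{\tvec{w}\cdot\cvec{v}}\bigr).
\]
These are $-\psi^{\pm}_{w,v}$ in the notation of \citet{Kaji17}. The proof uses only that they are nonnegative and equal $\log2$ at $\theta=0$.

With window size $c$ and $k$ negative samples, the objective of \textit{batch SGNS} on the first $n$ words is%
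\footnote{As in \citet{Kaji17}, every position has $2c$ context words. For definiteness we read $i+j$ modulo $n$, but Section~\ref{sec:analysis} is valid for any choice of the words beyond the two ends.}
\[
\LB(\theta)=\frac1n\sum_{i=1}^n\sum_{0<|j|\le c}
\Bigl(\ell^{+}_{w_i,w_{i+j}}+k\sum_{v\in\vocab}q_n(v)\,\ell^{-}_{w_i,v}\Bigr).
\]
Its value at the origin does not depend on the data:
\begin{equation}\label{eq:zero}
\LB(0)=C,\qquad\text{where } C=2c(k+1)\log2 .
\end{equation}

\section{Incremental SGNS}

At position $i$, a single-pass learner knows $q_i$ but not $q_n$. The objective of \textit{incremental SGNS} is accordingly
\[
\LI(\theta)=\frac1n\sum_{i=1}^n\sum_{0<|j|\le c}
\Bigl(\ell^{+}_{w_i,w_{i+j}}+k\sum_{v\in\vocab}q_i(v)\,\ell^{-}_{w_i,v}\Bigr).
\]
Let $\theta^*$ and $\hat\theta$ minimize $\LB$ and $\LI$, respectively. Like the objectives, they depend on $n$ and on the stream. The theorem of Kaji and Kobayashi asserts that
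\begin{equation}\label{eq:goal}
\lim_{n\to\infty}\Pr\bigl[\,|\LB(\hat\theta)-\LB(\theta^*)|\ge\epsilon\,\bigr]=0
\qquad\text{for all }\epsilon>0 .
\end{equation}

This statement presupposes that the minima are attained (see Appendix~\ref{app:exist}). To avoid relying on that, we work with the \textit{optimality gaps}
\[
\GB(\theta)=\LB(\theta)-\inf\LB,\qquad \GI(\theta)=\LI(\theta)-\inf\LI .
\]
For optimal solutions, $\GI(\hat\theta)=0$ and $\GB(\hat\theta)=|\LB(\hat\theta)-\LB(\theta^*)|$.

\section{Theoretical Analysis}\label{sec:analysis}

We first compare the two objectives on an arbitrary word sequence (Section~\ref{subsec:ratio}). We then recall how word frequencies behave in random text (Section~\ref{subsec:freq}) and deduce the theorem (Section~\ref{subsec:main}). Mini-batch training is discussed last (Section~\ref{subsec:minibatch}).

\subsection{Objective ratio}\label{subsec:ratio}

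Let $\vocab_n$ be the set of words among $w_1,\dots,w_n$. Any other word $v$ has $q_i(v)=0$ for all $i\le n$.

\begin{definition}\label{def:ratio}
For $w,v\in\vocab_n$, let
\[
r_n(w,v)=\frac{1}{q_n(v)}\cdot\frac{1}{f_n(w)}\sum_{i\le n:\,w_i=w}q_i(v),
\qquad\text{and let}\qquad
\delta_n=\max_{w,v\in\vocab_n}|r_n(w,v)-1| .
\]
\end{definition}

\begin{lemma}\label{lem:gap}
If $\delta_n<1$, then for every $\theta$,
\[
\GB(\theta)\le\frac{\GI(\theta)+2C\delta_n}{1-\delta_n}.
\]
\end{lemma}

\begin{proof}
Let $P(\theta)\ge0$ be the contribution of the positive examples, which is common to both objectives. Grouping the other terms by word pair gives
\begin{align*}
\LB(\theta)&=P(\theta)+\frac{2ck}{n}\sum_{w,v\in\vocab_n}f_n(w)\,q_n(v)\,\ell^{-}_{w,v},\\
\LI(\theta)&=P(\theta)+\frac{2ck}{n}\sum_{w,v\in\vocab_n}r_n(w,v)\,f_n(w)\,q_n(v)\,\ell^{-}_{w,v}.
\end{align*}
Every term is nonnegative, so $(1-\delta_n)\LB\le\LI\le(1+\delta_n)\LB$ at all parameters. Hence
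\[
(1-\delta_n)\LB(\theta)\le\LI(\theta)=\GI(\theta)+\inf\LI\le\GI(\theta)+(1+\delta_n)\inf\LB .
\]
Subtract $(1-\delta_n)\inf\LB$ from both ends, and use $\inf\LB\le C$ from Eq.~\eqref{eq:zero}.
\end{proof}

\subsection{Convergence of word frequencies}\label{subsec:freq}

Kaji and Kobayashi describe the words as coming from a stationary distribution, and their calculations (their Appendix~B) treat distinct positions as independent. \citet{May17} likewise read the assumption as i.i.d. We allow either of two weaker assumptions:%
\footnote{Some condition on the joint distribution is needed. Appendix~\ref{app:counter} shows that Eq.~\eqref{eq:goal} can fail if the words are only identically distributed.}
\begin{itemize}
\item[(A)] the words are identically distributed and pairwise independent;
\item[(B)] the stream is strictly stationary, that is, $(w_2,w_3,\dots)$ has the same law as $(w_1,w_2,\dots)$.
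\end{itemize}
They are used only through the following standard fact.

\begin{lemma}\label{lem:freq}
Under (A) or (B), with probability one, $f_n(w)/n$ converges to a positive limit $\mu_w$ for every word $w$ that occurs in the stream.
\end{lemma}

\begin{proof}
(A) Averages of pairwise independent, identically distributed, integrable variables converge almost surely to their mean \citep{Etemadi81}. Thus $f_n(w)/n\to\mu_w=\Pr[w_1=w]$, and a word with $\mu_w=0$ almost surely never occurs.

(B) By Birkhoff's ergodic theorem \citep[Section~6.2]{Durrett19}, $\frac1n\sum_{i\le n}h(w_i)\to\mathbb{E}[h(w_1)\mid\mathcal{I}]$ almost surely for any $h\colon\vocab\to\mathbb{R}$, where $\mathcal{I}$ is the $\sigma$-field of shift-invariant events. Thus $f_n(w)/n\to\mu_w=\Pr[w_1=w\mid\mathcal{I}]$. The event $Z=\{\mu_w=0\}$ is invariant, so for every $i$,
\[
\Pr[w_i=w,\,Z]=\Pr[w_1=w,\,Z]=\mathbb{E}[\mu_w\mathbf{1}_Z]=0 .
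\]
Hence $w$ almost surely never occurs on $Z$.
\end{proof}

\subsection{Main result}\label{subsec:main}

It remains to observe that $r_n(w,v)$ compares a convergent sequence with an average of its own terms.

\begin{theorem}\label{thm:main}
Let $\vocab$ be finite, let $0<\alpha\le1$, and assume (A) or (B). With probability one, every sequence of parameters $\theta_n$ with $\GI(\theta_n)\to0$ satisfies $\GB(\theta_n)\to0$. In particular, optimal solutions satisfy
\[
\LB(\hat\theta)-\LB(\theta^*)\to0\quad\text{almost surely},
\]
and therefore Eq.~\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Fix a stream with the property in Lemma~\ref{lem:freq}, and let $V$ be the set of words that occur in it. Then $\vocab_n=V$ for large $n$, and for each $v\in V$,
\[
q_n(v)=\frac{(f_n(v)/n)^\alpha}{\sum_{u\in V}(f_n(u)/n)^\alpha}
\;\longrightarrow\;
q(v):=\frac{\mu_v^\alpha}{\sum_{u\in V}\mu_u^\alpha}>0 .
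\]
Each $w\in V$ occurs infinitely often, and $q_i(v)\to q(v)$ along the positions $i$ where it occurs. The running averages of a convergent sequence have the same limit, so
\begin{equation}\label{eq:average}
\frac{1}{f_n(w)}\sum_{i\le n:\,w_i=w}q_i(v)\;\longrightarrow\;q(v).
\end{equation}
Thus $r_n(w,v)\to1$ for each of the finitely many pairs $w,v\in V$. This means $\delta_n\to0$, and Lemma~\ref{lem:gap} gives the theorem.
\end{proof}

\noindent
In other words, on a long enough stream, any embeddings that nearly solve the incremental problem also nearly solve the batch problem. Lemma~\ref{lem:gap} holds for all $\theta$ at once, so it does not matter how the embeddings depend on the data or how large they are.

\subsection{Mini-batch SGNS}\label{subsec:minibatch}

Theorem~\ref{thm:main} also holds for mini-batches of arbitrary sizes. In this setting, position $i$ uses $q_{b(i)}$, where $b(i)$ is the last position of its mini-batch, so that $i\le b(i)\le n$. Replace $q_i$ by $q_{b(i)}$ in $\LI$ and in Definition~\ref{def:ratio}. Lemma~\ref{lem:gap} is unchanged. Eq.~\eqref{eq:average} also remains true, because
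\[
|q_{b(i)}(v)-q(v)|\le\sup_{m\ge i}|q_m(v)-q(v)|,
\]
and the right-hand side does not depend on $n$ and tends to zero as $i\to\infty$.

\section{Related Work}\label{sec:related}

The incremental objective and the statement in Eq.~\eqref{eq:goal} are due to \citet{Kaji17}. Their moment estimates are intermediate results, which we neither use nor reprove. \citet{Peng19} adapted the same moment method to dynamic network embedding. \citet{May17} independently developed a streaming version of SGNS and studied it empirically. We are not aware of another published proof of the theorem.

The difference $\LB-\LI$, on which the moment method is based, admits no bound that is uniform in $\theta$. Indeed, if $r_n(w,v)\ne1$, set $\tvec{w}=\cvec{v}=(s,0,\dots,0)$ and all other vectors to zero. Then $|\LB-\LI|\to\infty$ as $s\to\infty$. This is the reason for working with the ratio.

The ingredients of Lemma~\ref{lem:gap} are known. Grouping the SGNS objective by word pair goes back to \citet{Levy14}. Uniform multiplicative approximation of an unbounded nonnegative loss, and the resulting transfer of near-optimal solutions, is the basic principle of coresets \citep{Langberg10,Feldman11}. Closest in technique are the analyses of network embeddings by \citet{Davison23} and \citet[Appendix~C]{Davison22}. They replace the weights of a nonnegative loss by weights with a small relative error, and use the loss at the zero embedding to control the effect. Their setting is subsampling from exchangeable graphs, rather than a noise distribution that changes along a stream.

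\section{Conclusion and Future Work}

This paper derived the convergence theorem for incremental SGNS from the nonnegativity of the loss and the convergence of word frequencies. For a finite vocabulary and i.i.d.\ or strictly stationary text, one argument covers the unsmoothed, smoothed, and mini-batch cases.

Like the original theorem, the result concerns objective values under exact word counts. It does not show that stochastic gradient descent finds a near-optimal solution. A natural next step is to treat the dynamic vocabulary and the approximate unigram table used in implementations, by bounding the relative error that they introduce into the pair weights.

\appendix

\section{Notes on the Assumptions}

This appendix clarifies two points about the statement of the theorem. Neither is used in its proof.

\subsection{Existence of optimal solutions}\label{app:exist}

For i.i.d.\ words, both minima are almost surely attained for all large $n$. Indeed, eventually $\delta_n<1$ and every ordered pair of words of positive probability has appeared in adjacent positions. Writing $x_{w,v}=\tvec{w}\cdot\cvec{v}$, each objective then has the form
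\begin{equation}\label{eq:pairs}
\sum_{w,v\in\vocab_n}\Bigl(A_{w,v}\log(1+e^{-x_{w,v}})+B_{w,v}\log(1+e^{x_{w,v}})\Bigr)
\end{equation}
with all coefficients positive. Each summand is at least $\min(A_{w,v},B_{w,v})\,|x_{w,v}|$, so this continuous function of the matrix $x$ tends to infinity with $\|x\|$. The attainable matrices are those of rank at most $d$. They form a closed set, on which the function therefore has a minimum.

\subsection{Identical distribution alone is insufficient}\label{app:counter}

Take $\vocab=\{a,b\}$, $c=k=1$, and $d\ge2$. Put $w_i=b$ if $m!<i\le2\cdot m!$ for some $m\ge2$, and $w_i=a$ otherwise. Exchanging the two letters throughout with probability $1/2$ makes every $w_i$ uniform on $\vocab$. It does not change $\LB(\hat\theta)-\LB(\theta^*)$, so we may compute with the original stream.

Let $n=2\cdot m!$ with $m\ge3$. Both objectives have the form~\eqref{eq:pairs} with positive coefficients. Since $d\ge2$, the four entries of $x$ are free, and each summand is minimized separately at $x_{w,v}=\log(A_{w,v}/B_{w,v})$.

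As $m\to\infty$, the first half of the text contains only $o(n)$ copies of $b$, while the second half consists entirely of $b$. Hence $f_n(a)/n\to1/2$ and $q_n(a)\to1/2$, whereas the average of $q_i(a)$ over the occurrences of $a$ tends to $1$. It follows that $A_{a,a}\to1$, and that $B_{a,a}$ tends to $1/2$ for $\LB$ and to $1$ for $\LI$. Thus $x_{a,a}$ tends to $\log2$ at $\theta^*$ and to $0$ at $\hat\theta$. The contribution of the pair $(a,a)$ to $\LB(\hat\theta)-\LB(\theta^*)$ therefore tends to
\[
\tfrac32\log2-\Bigl(\log\tfrac32+\tfrac12\log3\Bigr)=\tfrac12\log\tfrac{32}{27}>0 .
\]
The other three contributions are nonnegative, so Eq.~\eqref{eq:goal} fails for this process.

\end{document}
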